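# Groups of d + 2 Neurons Certify One ReLU Network on Every Convex Input Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Zhang and Vechev state that, given a continuous piecewise linear function on $[0,1]^d$ and an input polytope, some ReLU network encoding the function is bounded exactly by a three-neuron relaxation. Their network may depend on the polytope. We ask how many neurons must be relaxed jointly if one network is to be certified on *all* convex input sets. Allowing overlapping groups, we construct a network on which groups of $d+2$ neurons decide every strict and non-strict comparison with a prescribed finite set of thresholds, on every compact convex input set. This budget does not depend on the function. It is optimal up to an additive constant: for an explicit function, groups of $d-2$ neurons fail on every network, whatever its width and depth. The constructed network also has exact bounds on all convex input sets with groups of $dn+2$ neurons, where $n$ is the number of pieces in a difference-of-convex representation of the function.

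## 1 Introduction

Certifying a neural network means proving that its output satisfies an inequality on a whole set of inputs. Exact methods are expensive (Katz et al., 2017; Tjeng et al., 2019), so most verifiers replace each layer by a convex over-approximation. Multi-neuron relaxations treat groups of $k$ neurons jointly, and their cost grows quickly with the *budget* $k$. It is therefore natural to ask which budget preserves the expressive power of ReLU networks.

**Expressivity with a bounded budget.** Baader et al. (2024) show that the Triangle relaxation is not exact on all boxes for any network encoding $\max(x_1,x_2)$. Theorem 1 of Mao et al. (2024) is a positive counterpart. For each continuous piecewise linear (CPWL) function $f$ on $[0,1]^d$ and each polytope $X$, it provides a network that equals $f$ on $X$ and is bounded exactly on $X$ by the relaxations $\mathbb M_3$ and $\mathbb M^o_{d+3}$.

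The order of the quantifiers matters. A network that may depend on $X$ can simply clip its output to $[\min_X f,\max_X f]$. A deployed network, however, is fixed before the input sets are known. This leads to our question:

*Which budget allows every CPWL function to be encoded by a single network that can be certified on every convex input set?*

**This work: the budget is the input dimension, up to an additive constant.** We allow a relaxation to use all groups of $k$ neurons in a layer. For certification against prescribed thresholds, as in robust classification, we prove that the least sufficient budget lies between $d-1$ and $d+2$. No margin is assumed: the input set may come arbitrarily close to the decision boundary.

The same network has exact bounds on every convex input set with a budget linear in the number of pieces, and it satisfies the conclusion of Theorem 1 of Mao et al. (2024). Our lower bound shows that their budget of three cannot serve all polytopes at once when $d\ge5$.

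## 2 Related Work

**Multi-Neuron Certification.** The precision of single-neuron methods is limited by that of Triangle (Wong & Kolter, 2018; Salman et al., 2019). Singh et al. (2019) relax small groups of neurons jointly, and Tjandraatmadja et al. (2020) relax a neuron together with all its inputs. PRIMA (Müller et al., 2022) uses many small overlapping groups in each layer. The relaxation studied here is an idealized form of this approach, with every group and exact convex hulls.

**Expressivity under Convex Relaxations.** Interval analysis admits universal approximation (Baader et al., 2020) but not exact bounds (Mirman et al., 2022). Baader et al. (2024) obtain exact bounds for univariate functions by relaxing a whole layer jointly.

Our starting point is Mao et al. (2024). Their proof asserts that ReLU layers preserve convexity, which fails for the segment from $(-1,1)$ to $(1,-1)$. The revised paper (Mao et al., 2026) shows that layer-wise relaxations are incomplete on general networks. It recovers expressivity by transforming the network, without the constant budget. We use neither proof. To our knowledge, both the function-independent budget for all convex input sets and the lower bound growing with $d$ are new.

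**Techniques.** Our circuit for the maximum treats permutations by averaging and non-injective maps by induction. This division is suggested by the permutation–reset decomposition of automata (Krohn & Rhodes, 1965). Replacing one argument at a time is the standard hybrid argument (Goldwasser & Micali, 1984). The sparse separation lemma combines the minimax theorem with a Carathéodory-type reduction.

## 3 Background

**Networks and Input Sets.** A network is a map $\Phi=W_{L+1}\circ\rho\circ W_L\circ\dots\circ\rho\circ W_1$, where the $W_t$ are affine and $\rho$ is the coordinatewise ReLU. Skip connections are realized by neurons that are always active. An *input set* is a nonempty compact convex subset of the unit cube.

**Multi-Neuron Relaxations.** A layer-wise relaxation starts from the input set $S_0=X$. It computes a compact convex set $S_t$ containing the true outputs of the $t$-th ReLU layer. Write $Z_t=W_t(S_{t-1})$.

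- Under $\overline{\mathbb M}_k$, a vector $y$ belongs to $S_t$ if there is one $z\in Z_t$ such that
$$(z,y_I)\in\operatorname{conv}\{(z',\rho(z'_I)):z'\in Z_t\}\qquad\text{for every index set $I$ with }|I|\le k. \tag{1}$$
- Under the output-only relaxation $\overline{\mathbb M}{}^o_k$, a vector $y$ belongs to $S_t$ if $y_I\in\operatorname{conv}\{\rho(z'_I):z'\in Z_t\}$ whenever $|I|\le k$.

The returned bounds $\hat l$ and $\hat u$ are the minimum and maximum of $W_{L+1}$ on $S_L$. Constraints link only adjacent layers, so optimizing over the constraints of all layers together gives the same values.

The relaxations $\mathbb M_k$ and $\mathbb M_k^o$ of Mao et al. (2024) use one index set per layer and treat the remaining neurons individually. The bar indicates that we use all index sets. Each layer operation is monotone under inclusion. By induction over layers, $\overline{\mathbb M}_k$ is thus at least as precise as $\overline{\mathbb M}{}^o_k$, $\mathbb M_k$ and $\mathbb M^o_k$.

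## 4 One Network for All Convex Input Sets

By Lemma 2 below, every CPWL function on the cube can be written as
$$f=G-H,\qquad G=\max_{i\in[n]}g_i,\qquad H=\max_{j\in[n]}h_j, \tag{2}$$
with affine $g_i,h_j$ and $n\ge2$. Fix such a representation and $\varepsilon>0$. For an input set $X$, put $l=\min_Xf$ and $u=\max_Xf$. Let $m(X)$ be the larger of the sizes of
$$J^-=\{j:\min_X(G-h_j)<l+\varepsilon\},\qquad J^+=\{i:\max_X(g_i-H)>u-\varepsilon\}.$$
These sets collect the pieces that are nearly active at a nearly extremal point. Both are nonempty, so $1\le m(X)\le n$.

**Theorem 1.** *Let $f:[0,1]^d\to\mathbb R$ be CPWL, let $D\subseteq[0,1]^d$ be a convex polytope, let $T\subset\mathbb R$ be finite, and let $\varepsilon>0$. There is a ReLU network $\Phi$, equal to $f$ on $D$, with the following properties.*

1. *On $D$, the relaxations $\mathbb M_k$ and $\mathbb M_k^o$ return exact bounds for every $k\ge1$.*
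2. *For every input set $X\subseteq D$, if $k\ge\min\{d+2,\ \dim X+3\}$, then the bounds returned by either $\overline{\mathbb M}_k$ or $\overline{\mathbb M}{}^o_{2k}$ satisfy*
$$\operatorname{sign}(\hat l-\tau)=\operatorname{sign}(l-\tau),\qquad \operatorname{sign}(\hat u-\tau)=\operatorname{sign}(u-\tau)\qquad\text{for all }\tau\in T,$$
*where $\operatorname{sign}0=0$. Moreover, both bounds have error at most $\varepsilon$.*
3. *For every input set $X\subseteq D$, if $k\ge m(X)\dim X+2$, then both relaxations return $\hat l=l$ and $\hat u=u$. In particular, $k=dn+2$ gives exact bounds on all input sets in $D$.*

*Conversely, suppose $1\le k\le d-2$. There is a CPWL function for which no network satisfies the sign conditions of item 2 under $\overline{\mathbb M}_k$ on all polytopes in the cube, even for $T=\{0\}$.*

Item 1 is the conclusion of Theorem 1 of Mao et al. (2024), and it comes from clipping. The substance lies in items 2 and 3 and in the converse.

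*Proof.* Let $l_D$ and $u_D$ be the extrema of $f$ on $D$. Enlarge $T$ to contain all integer multiples of $\varepsilon$ in $[l_D-\varepsilon,u_D+\varepsilon]$. Build the circuit of §5 on the labels
$$g_i,\quad g_i-\delta,\quad g_i-\tau,\quad h_j,\quad h_j-\delta,\quad h_j+\tau\qquad(i,j\in[n],\ \tau\in T).$$
Choose $\delta>0$ small enough for Theorem 3 to apply to both $(g,h,T)$ and $(h,g,-T)$. The output $\Psi=M(g)-M(h)$ encodes $f$.

We first prove items 2 and 3 for $\Psi$. Theorem 3(a) and the soundness inequality $\hat l\le l$ give the sign condition for $\hat l$. A threshold in $T\cap[l-\varepsilon,l]$ gives $\hat l\ge l-\varepsilon$. For item 3, apply Theorem 3(b) with $J=J^-$ and a threshold in $T\cap[l,l+\varepsilon]$. The claims about $\hat u$ follow in the same way from $-\Psi=M(h)-M(g)$.

Now append two layers of one neuron each:
$$\Phi=u_D-\rho\big(u_D-l_D-\rho(\Psi-l_D)\big).$$
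This clips $\Psi$ to $[l_D,u_D]$, so $\Phi=f$ on $D$. All relaxations of §3 propagate an interval exactly through a layer with one neuron. The relaxed range of $\Phi$ is therefore the clipped relaxed range of $\Psi$, which proves item 1. For $X\subseteq D$ we have $[l,u]\subseteq[l_D,u_D]$, so clipping can only improve sound bounds. Items 2 and 3 are thus preserved.

The converse is Theorem 9 in §6. □

**Lemma 2.** *Every CPWL function on $[0,1]^d$ has a representation (2).*

*Proof.* This is well known. By Ovchinnikov (2002), a CPWL function on the cube is a finite maximum of finite minima of affine functions. Differences of max-affine functions are closed under negation. They are closed under maxima as well, because
$$\max(G-H,\,G'-H')=\max(G+H',\,G'+H)-(H+H').$$
Repeating pieces makes the two lists equally long. □

## 5 Multi-Neuron Certification with d + 2 Neurons

We compute $G$ and $H$ by copies of one circuit, running in the same layers. The network also runs this circuit on all other tuples from a finite list of affine functions. The extra copies do not affect the output. They let the relaxation compare $G$ with $H$ through a chain of inequalities, each involving few neurons.

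**Registers.** Fix a finite set $\mathcal L$ of affine functions, called *labels*. Choose $K$ so that all labels are at least $-K$ on the cube. The registers of level $0$ are the labels.

A register of level $t\ge1$ has the form $\max(P,Q)$, where $P$ and $Q$ are convex combinations of registers of level $t-1$. It occupies two neurons of the $t$-th ReLU layer and is read off as
$$\rho(P-Q)+\rho(Q+K)-K. \tag{3}$$
Thus a register of level $t$ is an affine function on $S_t$. The register $\max(P,P)$ is a *copy* of $P$. An inequality *holds at level $t$* if it holds on all of $S_t$.

**The Symmetrized Maximum.** For every $p\in[n]$ and every tuple $a\in\mathcal L^p$, we define a quantity $M(a)$ at level $t_p=p(p-1)/2$. For $p=1$, put $M(a)=a_1$. For $p\ge2$, let $a^{-s}$ be $a$ with its $s$-th entry deleted, and put
$$C_1(a)=M(a^{-1}),\qquad C_s(a)=\max\big(C_{s-1}(a),\,M(a^{-s})\big)\quad(2\le s\le p),$$
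$$M(a)=\frac1{p!}\sum_{\sigma}C_p(a\circ\sigma).$$
Here $C_s(a)$ is a register of level $t_{p-1}+s-1$ for $s\ge2$, and $\sigma$ ranges over the permutations of $[p]$.

At every level after $t_p$ we keep a copy of $M(a)$, denoted by the same symbol. Permuting $a$ does not change the affine function $M(a)$ at level $t_p$, and permuted tuples share their copies. The network has $t_n$ ReLU layers. On a true input, $M(a)=\max_i a_i$ by induction.

For the rest of this section, the relaxation is either $\overline{\mathbb M}_k$ or $\overline{\mathbb M}{}^o_{2k}$, with $k\ge2$.

**Theorem 3.** *Let $g,h$ be as in (2), and let $T\subset\mathbb R$ be finite. There is $\delta_0>0$ such that the following holds for every $\delta\in(0,\delta_0]$ and every label set containing all $g_i$, $g_i-\delta$, $h_j$ and $h_j+\tau$ with $\tau\in T$. Let $X$ be an input set of dimension $r$, let $l=\min_X(G-H)$, and let $\hat l$ be the relaxed lower bound on $M(g)-M(h)$.*

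*(a) Suppose $k\ge\min\{d+2,r+3\}$ and $\tau\in T$. Then $l\ge\tau$ implies $\hat l\ge\tau$, and $l>\tau$ implies $\hat l>\tau$.*

*(b) Suppose $\tau\in T$ and $\tau\ge l$. Let $J\subseteq[n]$ be nonempty, with $\min_X(G-h_j)\ge\tau$ for all $j\notin J$. If $k\ge r|J|+2$, then $\hat l=l$.*

*Proof.* We use Lemmas 5–8, proved below. Let $\delta_0$ be the smallest of the constants that Lemma 8 gives for the families $(g_i-h_j-\tau)_{i\in[n]}$, over $j\in[n]$ and $\tau\in T$. It does not depend on $X$. All inequalities between quantities $M(\cdot)$ in this proof are at level $t_n$.

*(a), non-strict case.* If $l\ge\tau$, then $\max_i(g_i-h_j-\tau)\ge0$ on $X$ for every $j$. Lemma 8(i) gives a random label $b_j\in\{g_1,\dots,g_n\}$, taking at most $r+1\le k-1$ values, with $h_j+\tau\le\mathbb E\,b_j$ on $X$. Take the $b_j$ independent. Lemmas 5, 6 and 7, in this order, give
$$M(h)+\tau\le M(h+\tau)\le\mathbb E\,M(b)\le M(g). \tag{4}$$

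*(a), strict case.* If $l>\tau$, Lemma 8(ii) gives random labels $b_j=g_{i_j}-\delta\zeta_j$, with $\zeta_j\in\{0,1\}$. Each takes at most $k-1$ values and satisfies
$$h_j+\tau\le\mathbb E\,b_j\ \text{ on }X,\qquad\theta_j:=\Pr(\zeta_j=1)>0.$$
Take the pairs $(i_j,\zeta_j)$ independent. The first two inequalities of (4) still hold. For each outcome, Lemma 5 with $N=1$, followed by Lemma 7, gives
$$M(b)+\delta\min_j\zeta_j\le M(g_{i_1},\dots,g_{i_n})\le M(g).$$
Taking expectations yields $\hat l\ge\tau+\delta\prod_j\theta_j>\tau$.

*(b).* Lemma 8(i) gives random labels $b_j\in\{g_1,\dots,g_n\}$, each with at most $r+1$ values, such that on $X$
$$h_j+l\le\mathbb E\,b_j\quad(j\in J),\qquad h_j+\tau\le\mathbb E\,b_j\quad(j\notin J).$$
Realize the $b_j$ with $j\in J$ as step functions of a single uniform variable on $[0,1]$, each with at most $r$ jumps. Jointly they take at most $r|J|+1\le k-1$ values. Take the other $b_j$ independent of this variable and of each other.

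Put $a_j=b_j$ for $j\in J$ and $a_j=h_j+\tau$ for $j\notin J$. Since $l\le\tau$, we have $h_j+l\le\mathbb E\,a_j$ on $X$ for all $j$. Apply Lemma 5, then Lemma 6 for each value of $a$, and then Lemma 7:
$$M(h)+l\le\mathbb E\,M(a)\le\mathbb E\,M(b)\le M(g).$$
Hence $\hat l\ge l$, and soundness gives equality. □

The next lemma is the only property of the relaxations that the argument needs.

**Lemma 4 (Transfer).** *Let $R_i=\max(P_i,Q_i)$ be at most $k$ registers of level $t$, and let $c,c_i\in\mathbb R$. If $c+\sum_ic_i\max(P_i(y),Q_i(y))\ge0$ for all $y\in S_{t-1}$, then $c+\sum_ic_iR_i\ge0$ holds at level $t$.*

*Proof.* Relaxed neuron outputs are nonnegative, so every register is at least $-K$ on its relaxed set. Hence $Q_i+K\ge0$ on $S_{t-1}$, and the expression (3) equals $\max(P_i,Q_i)$ there.

For $\overline{\mathbb M}{}^o_{2k}$, let $I$ consist of both neurons of each $R_i$. The claimed inequality is affine in their outputs and holds at $\rho(z'_I)$ for every $z'\in Z_t$. It therefore holds on the convex hull.

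For $\overline{\mathbb M}_k$, take $y\in S_t$ and its witness $z$ in (1). The second neuron of each $R_i$ has nonnegative input throughout $Z_t$. Its singleton constraint thus forces its output to equal its coordinate of $z$. Let $I$ consist of the first neurons of the $R_i$. The claimed inequality is now affine in $(z,y_I)$, and it holds at every point $(z',\rho(z'_I))$. It follows from (1). □

Applied to copies, Lemma 4 shows that an affine inequality among at most $k$ quantities $M(\cdot)$ *persists*: once it holds at some level, it holds at all later levels.

**Lemma 5 (Coupling).** *Let $\pi$ be a probability vector on $[N]$, where $N\le k-1$, and let $c\in\mathbb R$. Let $a,b^1,\dots,b^N\in\mathcal L^p$ satisfy $a_i+c\le\sum_w\pi_wb_i^w$ on $X$ for every $i\in[p]$. Then, from level $t_p$ on,*
$$M(a)+c\le\sum_w\pi_wM(b^w).$$

*Proof.* We use induction on $p$. For $p=1$, the claim is the hypothesis together with persistence.

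Let $p\ge2$. The hypothesis survives deleting the same position from all tuples. So, from level $t_{p-1}$ on,
$$M(a^{-s})+c\le\sum_w\pi_wM\big((b^w)^{-s}\big)\qquad(s\in[p]).$$
For real numbers, the inequalities $P+c\le\sum_w\pi_wP_w$ and $Q+c\le\sum_w\pi_wQ_w$ imply
$$\max(P,Q)+c\le\sum_w\pi_w\max(P_w,Q_w).$$
This involves $N+1\le k$ maxima. Lemma 4, applied for $s=2,\dots,p$ in turn, therefore gives $C_s(a)+c\le\sum_w\pi_wC_s(b^w)$ at the level of these registers.

The hypothesis also survives applying the same permutation $\sigma$ to all tuples. Averaging the resulting inequalities for $C_p$ over $\sigma$ proves the claim at level $t_p$. It then persists. □

A direct use of Lemma 5 with $p$ independent random labels would need a budget exponential in $p$. The extra copies of the circuit remove this dependence.

**Lemma 6 (Replacement).** *Let $a\in\mathcal L^p$. Let $b_1,\dots,b_p$ be independent random labels, each with at most $k-1$ values, such that $a_i\le\mathbb E\,b_i$ on $X$. Then $M(a)\le\mathbb E\,M(b)$ from level $t_p$ on.*

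*Proof.* Fix $i$ and fix values of $b_1,\dots,b_{i-1}$. Apply Lemma 5 with $c=0$ and with $\pi$ the law of $b_i$. Its hypothesis is an equality at every position other than $i$, so
$$M(b_1,\dots,b_{i-1},a_i,a_{i+1},\dots,a_p)\le\mathbb E_{b_i}\,M(b_1,\dots,b_{i-1},b_i,a_{i+1},\dots,a_p).$$
All these tuples lie in $\mathcal L^p$, so the network contains their circuits. Average over $b_1,\dots,b_{i-1}$ and chain the inequalities for $i=1,\dots,p$. This last step only adds inequalities valid on the same set $S_t$, so it needs no larger group. □

The tuple $b$ may repeat some labels and omit others. The nested form of the circuit handles both.

**Lemma 7 (Domination).** *If every entry of $a$ occurs in $b$, then $M(a)\le M(b)$ at every level where both are defined.*

*Proof.* We first treat deletion. Let $b\in\mathcal L^p$ with $p\ge2$, and let $i\in[p]$. For each permutation $\sigma$, some $(b\circ\sigma)^{-s}$ is a permutation of $b^{-i}$. Thus $M(b^{-i})$ is one of the arguments in the chain defining $C_p(b\circ\sigma)$. A maximum dominates each of its arguments, so Lemma 4 with two registers gives
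$$M(b^{-i})\le C_{s'}(b\circ\sigma)\qquad\text{successively for }s'=s,\dots,p.$$
Averaging over $\sigma$ gives $M(b^{-i})\le M(b)$, and this persists. By iteration and symmetry,
$$M(b')\le M(b)\quad\text{from level $t_p$ on, for every nonempty sub-multiset $b'$ of $b$.} \tag{5}$$

Next we treat repetition. For $a\in\mathcal L^p$, let $\bar a$ list its distinct entries. We prove by induction on $p$ that $M(a)\le M(\bar a)$ from level $t_p$ on. If $a$ has no repeated entry, this is an equality.

Otherwise $\bar a$ has length at most $p-1$, so $M(\bar a)$ is already defined at level $t_{p-1}$. Let $a'=(a\circ\sigma)^{-s}$ for any $\sigma$ and $s$. The induction hypothesis and (5) give
$$M(a')\le M(\overline{a'})\le M(\bar a)\qquad\text{from level $t_{p-1}$ on.}$$
Lemma 4 with two registers now gives $C_s(a\circ\sigma)\le M(\bar a)$ successively for $s=2,\dots,p$. Averaging over $\sigma$ and persistence complete the induction.

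Finally, $\bar a$ is a sub-multiset of $b$, so $M(a)\le M(\bar a)\le M(b)$. □

It remains to find the random labels. This is where the dimension enters.

**Lemma 8 (Sparse Separation).** *Let $\varphi_1,\dots,\varphi_n$ be affine functions on $\mathbb R^d$. There is $\delta_0>0$ such that the following holds for every input set $X$, with $r=\dim X$.*

*(i) If $\max_i\varphi_i\ge0$ on $X$, then some convex combination of at most $r+1$ of the $\varphi_i$ is nonnegative on $X$.*

*(ii) If $\max_i\varphi_i>0$ on $X$ and $0<\delta\le\delta_0$, then there is a random pair $(i,\zeta)\in[n]\times\{0,1\}$, with at most $\min\{d+1,r+2\}$ values, such that $\Pr(\zeta=1)>0$ and $\mathbb E[\varphi_i-\delta\zeta]\ge0$ on $X$.*

*Proof.* Consider the sets $B\subseteq[n]$ for which $(\varphi_i)_{i\in B}$ is a basis of the affine functions on $\mathbb R^d$ and the unique expansion $1=\sum_{i\in B}\mu_i\varphi_i$ has $\mu\ge0$. For each of these finitely many sets, put $c_B=1/\sum_i\mu_i>0$. Let $\delta_0$ be the least $c_B$, or $1$ if there is no such set.

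Suppose $\max_i\varphi_i>0$ on $X$. By compactness and the minimax theorem, some probability vector $\pi$ satisfies $\sum_i\pi_i\varphi_i>0$ on $X$. Choose one with smallest support $B$.

We claim that if $\mu$ is supported on $B$ and $\sum_i\mu_i\varphi_i$ is a nonnegative constant on $X$, then $\mu\ge0$. Otherwise, take the largest $s>0$ with $\pi+s\mu\ge0$. The corresponding combination is still positive on $X$, so this vector is nonzero. Its support is smaller than $B$, and normalizing it contradicts the choice of $\pi$.

If $\sum_{i\in B}\mu_i\varphi_i$ vanishes on $X$, the claim applies to both $\mu$ and $-\mu$, so $\mu=0$. Hence the $\varphi_i$ with $i\in B$ are linearly independent on the affine hull of $X$, and $|B|\le r+1$. There are two cases.

- If $|B|\le d$, draw $i$ from $\pi$ with $\zeta=0$, and then move a small positive mass from one pair $(i,0)$ to $(i,1)$. By compactness, the expectation stays nonnegative on $X$. This uses at most $|B|+1\le\min\{d+1,r+2\}$ values.
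- If $|B|=d+1$, then $r=d$ and the functions form a basis. By the claim, $B$ is one of the sets defining $\delta_0$. Draw $i$ with probabilities $c_B\mu_i$ and put $\zeta=1$. The expectation is the constant $c_B-\delta\ge0$.

This proves (ii). For (i), apply the bound $|B|\le r+1$ to the functions $\varphi_i+\eta$ with $\eta>0$. Let $\eta\downarrow0$ along a sequence on which the support is fixed and the probability vectors converge. □

## 6 Multi-Neuron Incompleteness below d − 1 Neurons

We now show that neither depth nor width compensates for small groups. In this section we translate the cube to $[-\frac12,\frac12]^d$. We write its first $k+2$ coordinates as $(\xi,\alpha,\beta)\in\mathbb R^k\times\mathbb R\times\mathbb R$.

**Theorem 9.** *Let $k\ge1$, let $d\ge k+2$, and put*
$$f=\beta+\|\xi\|_1-|\alpha|.$$
*For every ReLU network encoding $f$ on the cube, there is a polytope $X$ in the cube, of dimension at most $k$, on which $\overline{\mathbb M}_k$ gives either $\hat l\le0<l$ or $u<0\le\hat u$.*

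The idea is that $k$ neurons cannot distinguish movement along a line from movement inside a generic $k$-dimensional subspace.

*Proof.* Fixing the remaining coordinates at zero reduces the claim to $d=k+2$. Let $\bar W_t$ be the linear part of $W_t$. Define finite sets of matrices by $\mathcal A_0=\{\mathrm{Id}\}$ and
$$\mathcal A_t=\{\Lambda\bar W_tA:\ A\in\mathcal A_{t-1},\ \Lambda\text{ diagonal with entries in }\{0,\tfrac12,1\}\}.$$
Let $\mathcal R$ be the set of all rows of the matrices $\bar W_tA$ with $A\in\mathcal A_{t-1}$ and $1\le t\le L+1$. It is a finite set of linear forms on $\mathbb R^d$.

Choose a vector $v$ with $|v_\beta|+\|v_\xi\|_1<|v_\alpha|$ on which no nonzero form in $\mathcal R$ vanishes. This is possible because finitely many hyperplanes cannot cover a nonempty open set.

Next choose a subspace
$$V=\{(\xi,\ \lambda\cdot\xi,\ \lambda'\cdot\xi):\xi\in\mathbb R^k\},\qquad\|\lambda\|_\infty,\|\lambda'\|_\infty\le\tfrac12,$$
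on which every linearly independent family of at most $k$ forms from $\mathcal R$ remains independent. To see that $V$ exists, fix one such family. It remains independent on a nonempty open set of $k$-dimensional subspaces, and graphs over the $\xi$-space are dense among these subspaces. The bad parameters $(\lambda,\lambda')$ therefore lie in the zero set of a nonzero polynomial. We avoid finitely many such zero sets.

Both $E=V$ and $E=\mathbb Rv$ now have the following property:
$$\text{for any $k$ or fewer forms in $\mathcal R$, some $w\in E$ gives them the same values as $v$ does.} \tag{6}$$
For $E=\mathbb Rv$, take $w=v$. For $E=V$, match the values on a maximal independent subfamily.

Put $E_\square=E\cap[-\frac14,\frac14]^d$, and let $e$ be the unit vector in direction $\beta$. For $0<\eta\le\frac14$, consider the polytopes
$$X_\eta=\eta e+V_\square,\qquad Y_\eta=-\eta e+(\mathbb Rv)_\square.$$
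The bounds on $\lambda$, $\lambda'$ and $v$ give $\min_{X_\eta}f=\eta$ and $\max_{Y_\eta}f=-\eta$.

Suppose that the relaxation returns $\hat l>0$ on every $X_\eta$ and $\hat u<0$ on every $Y_\eta$. Take the affine map $y_L$ from Lemma 10 below, and write $W_{L+1}(y_L(x))=c+\psi(x)$ with $\psi\in\mathcal R$. For all sufficiently small $\eta>0$ and $|s|$, that lemma gives
$$c+\psi(\eta e)>0,\qquad c+\psi(-\eta e+sv)<0. \tag{7}$$
Letting $\eta\downarrow0$ gives $c\ge0$ and $c+s\psi(v)\le0$ for small $s$ of either sign. Thus $c=0$ and $\psi(v)=0$. By the choice of $v$, this forces $\psi=0$, which contradicts (7). □

**Lemma 10.** *In this setting, for each $t=0,\dots,L$ there are $\eta_t\in(0,\frac18]$ and an affine map $y_t$, with linear part in $\mathcal A_t$, that have the following property. If $E\in\{V,\mathbb Rv\}$, $\|o\|_\infty\le\eta_t$, $\|x\|_\infty\le\eta_t$ and $x-o\in E$, then $y_t(x)$ belongs to the set $S_t$ computed by $\overline{\mathbb M}_k$ from the input set $o+E_\square$.*

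*Proof.* For $t=0$, take $y_0(x)=x$ and $\eta_0=\frac18$.

For the induction step, write $z(x)=W_t(y_{t-1}(x))$. Its coordinates have the form $z_i(x)=c_i+\psi_i(x)$ with $\psi_i\in\mathcal R$. For each $E$ and each index set $I$ with $|I|\le k$, use (6) to fix $w_{E,I}\in E$ such that $\psi_i(w_{E,I})=\psi_i(v)$ for all $i\in I$.

There are finitely many such vectors $w$. We can therefore choose first $\gamma>0$ and then $\eta_t\in(0,\eta_{t-1}]$ so small that, for all these $w$ and all $\|x\|_\infty\le\eta_t$:

1. $\|x\pm\gamma w\|_\infty\le\eta_{t-1}$;
2. $z_i(x\pm\gamma w)$ has the sign of $c_i$ whenever $c_i\ne0$;
3. $|\psi_i(x)|\le\gamma|\psi_i(v)|$ for every $i$.

The third condition can be met because $\psi_i(v)=0$ only if $\psi_i=0$. Define
$$y_t(x)_i=\begin{cases}z_i(x)&\text{if }c_i>0,\\ 0&\text{if }c_i<0,\\ \tfrac12\big(\psi_i(x)+\gamma|\psi_i(v)|\big)&\text{if }c_i=0.\end{cases}$$
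This map is affine, does not depend on $E$, and has its linear part in $\mathcal A_t$.

Let $E,o,x$ be as in the statement. Fix $I$ and put $w=w_{E,I}$. By condition 1 and the induction hypothesis, both points $z(x\pm\gamma w)$ lie in $Z_t$. Their midpoint is $z(x)$. By conditions 2 and 3 and the choice of $w$,
$$\tfrac12\rho\big(z_i(x+\gamma w)\big)+\tfrac12\rho\big(z_i(x-\gamma w)\big)=y_t(x)_i\qquad(i\in I).$$
Hence (1) holds for every $I$ with the same witness $z(x)$, and $y_t(x)\in S_t$. □

## 7 Case Study: Robust Classification

Let $f_1,\dots,f_q$ be CPWL class scores on $[0,1]^d$. An input set $X$ is *robust for class $c$* if $f_c>f_{c'}$ on $X$ for all $c'\ne c$. A relaxation certifies this if its lower bound on each of these output differences is positive.

**Corollary 11.** *There is one ReLU network encoding $(f_1,\dots,f_q)$ on which both $\overline{\mathbb M}_{d+2}$ and $\overline{\mathbb M}{}^o_{2d+4}$ certify every robust input set. For $d\ge3$, the corresponding statement for $\overline{\mathbb M}_{d-2}$ is false already for two classes.*

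*Proof.* Apply Lemma 2 to each score, and let $H$ be the sum of the subtracted functions. Then $f_c=G_c-H$, with $G_c$ and $H$ max-affine. Pad their lists of pieces $g^c$ and $h$ to a common length $n$.

Choose $\delta$ small enough for Theorem 3 to apply to every triple $(g^c,g^{c'},\{0\})$. Use the labels $g_i^c$, $g_i^c-\delta$ and $h_j$, and let output $c$ be $M(g^c)-M(h)$. The difference of outputs $c$ and $c'$ is $M(g^c)-M(g^{c'})$, so Theorem 3(a) with $\tau=0$ proves the first claim.

For the second claim, take the scores $f$ and $0$, with $f$ from Theorem 9. Apply that theorem to the difference of the two outputs. □

## 8 Discussion

**Sharpness.** The least $k$ for which $\overline{\mathbb M}_k$ achieves the sign conditions of Theorem 1 for all CPWL functions lies between $d-1$ and $d+2$. Suppose only input sets of dimension at most $r$ are queried, where $1\le r\le d-2$. The same theorems then place the least budget between $r+1$ and $r+3$, regardless of $d$. The lower bounds also apply to the less precise relaxations of §3, and to the stronger requirement of exact bounds.

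**Exact Bounds on Small Sets.** Suppose that at most $d+1$ pieces attain each maximum in (2) at any point, as happens in general position. By compactness, for small enough $\varepsilon$ we then have $m(X)\le d+1$ for all $X$ below a fixed diameter. Item 3 of Theorem 1 gives exact bounds on all these sets with budget $d^2+d+2$.

**Limitations.** Our results concern expressivity rather than efficiency: the network has $n(n-1)/2+2$ ReLU layers and width $O(|\mathcal L|^n)$. Items 2 and 3 use overlapping groups, and we do not prove them for a single group per layer. We also leave open whether a budget depending only on $d$ can give exact numerical bounds on all convex sets. With $d+2$ neurons we obtain exact decisions at the prescribed thresholds and error at most $\varepsilon$.

## 9 Conclusion

We strengthened the expressivity theorem for multi-neuron relaxations from one network per input polytope to one network for all convex input sets, with explicit budgets. Overlapping groups of $d+2$ neurons decide all prescribed threshold properties, however complicated the function is, and groups of $dn+2$ neurons return its exact range. Groups of $d-2$ neurons do not suffice for either task, at any width or depth.
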